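# Optimal Single-Run Derivative Estimation for Discontinuous Sample Performances: An Information Perspective

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the variance of an unbiased single-run derivative estimator can be, and show that this limit can be approached in polynomial time. The setting is any finite simulation with log-concave, possibly correlated inputs whose branching conditions are affine in the inputs and the parameter. For performances in $[-1,1]$ determined by the sequence of branches taken, the smallest worst-case variance is the Fisher information of that sequence. A Leibniz estimator that follows one ray from a moving center comes within a factor $O(n^2\log n)$ of this bound, where $n$ is the number of inputs. The factor does not depend on the number or geometry of the discontinuities. An exactly unbiased polynomial-time refinement reduces the factor to $1+\varepsilon$, up to an exponentially small additive term. Both results extend to bounded piecewise smooth performances. If the parameter may also multiply the inputs, achieving even a polynomial factor is #P-hard.

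**Key words:** stochastic derivative estimation, Leibniz integral rule, single-run estimators, Fisher information, log-concavity

## 1. Introduction

Many simulation outputs jump when a parameter changes, because an order is placed, a deadline is missed or two events change places. We consider such a sample performance $\psi(X,\theta)$, with input $X\in\mathbb R^n$ and parameter $\theta\in\mathbb R$, and seek to estimate $\frac{d}{d\theta}\mathbb E\,\psi(X,\theta)$.

Infinitesimal perturbation analysis is generally biased for these outputs (Glasserman 1991). The likelihood ratio (LR) method requires the parameter to be moved into the input density (L'Ecuyer 1990). Smoothed perturbation analysis (Fu and Hu 1997) and the generalized LR method (Peng et al. 2018) account for the jumps, but may need to evaluate sample paths that did not occur.

Ren, Fu, and L'Ecuyer (2025) organize LR-based methods around the Leibniz integral rule. Their divergence estimator needs only one run, once a smooth parametrization of the region cut out by the indicators has been found. Different parametrizations give different variances, and they list a systematic choice as a topic for future research. We address the question behind that choice: *what is the least variance that a single run allows, and can one general algorithm achieve it?*

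We answer this question for simulations whose branching conditions are affine in $(X,\theta)$ and whose inputs are log-concave. Examples are finite-horizon queueing, inventory and activity-network models in which $\theta$ is a threshold, a stock level or a deterministic delay. Call the sequence of branches taken the *path*, let $P_\pi(\theta)$ be the probability of path $\pi$, and put
$$
\mathcal I(\theta)=\sum_\pi \frac{P_\pi'(\theta)^2}{P_\pi(\theta)} .
$$
A short argument (Theorem 1) shows that $\mathcal I$ is the least worst-case variance for path-determined performances in $[-1,1]$. It does not give a usable estimator, because $P'_\pi$ is a signed sum of integrals over the facets of a polyhedron. These integrals are hard to compute and can cancel to any precision. Our main contributions are as follows.

- **One explicit estimator is nearly optimal for every model in the class.** The radial Leibniz estimator has variance at most $Cn^2\log(2n)\,\mathcal I$, with $C$ an absolute constant (Theorem 2). There is no condition on the number of thresholds, the angles between them or the thinness of the regions they bound.
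- **The information bound is attainable in polynomial time.** An exactly unbiased single-run estimator has variance at most $(1+\varepsilon)\mathcal I+\eta$, at a cost polynomial in the size of the path, $1/\varepsilon$ and $\log(1/\eta)$ (Theorem 3).
- **We bound $\mathcal I$ and locate a limit of the result.** If all tests come from a list of polynomial length, then $\mathcal I$ is polynomially bounded for most $\theta$ (Proposition 2). If thresholds may tilt as $\theta$ changes, a guarantee like Theorem 3 would solve a #P-hard problem (Proposition 3).

The reason for these results is that cancellation cannot occur on all paths at once. We show that any deformation of a path's conditional input law, other than a translation, makes $\log P_\pi$ strictly concave by a quantifiable amount. Since the $P_\pi$ sum to one, the average of this curvature is at most $\mathcal I$.

Several ingredients are known. Volume formulas for derivatives of probabilities appear in Uryasev (1994), and a related conversion is used in rendering (Bangaru et al. 2020). Unbiased boundary corrections are given by Lee et al. (2018) for affine branches and by Lakshtanov (2026) for discontinuous financial payoffs. Radial formulas with a fixed center appear in Lasserre (1983), Royset and Polak (2007), and van Ackooij and Henrion (2014). Theorem 1 adapts the observation that the score is the minimum-variance weight (Fournié et al. 2001).

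Our key inequality starts from the $L^2$ proof of Prékopa's theorem (Ball et al. 2003, Cordero-Erausquin 2005). Combining such an identity with a boundary trace estimate follows work on the stability of the Brunn–Minkowski inequality (Figalli et al. 2009, Kolesnikov and Milman 2022). We know of no earlier efficient estimator for this class with a variance guarantee relative to the best single-run estimator.

Section 2 gives the model and the lower bound. Section 3 constructs the estimator, and Section 4 bounds its variance. Section 5 gives the polynomial-time algorithm. Section 6 discusses the size of $\mathcal I$, hardness and other methods. Section 7 concludes.

## 2. The Information Bound with Motivating Examples

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Assumption 1.** The input has a log-concave density $f$ that does not depend on $\theta$. It is positive on an open polyhedron $\Omega\subseteq\mathbb R^n$, continuous on $\overline\Omega$, and zero elsewhere.

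Such a density has exponentially decaying tails. It is locally Lipschitz in $\Omega$ and unimodal on lines, so $\nabla f\in L^1(\Omega)$. Examples are correlated normal vectors and vectors of independent uniform, exponential, or gamma variables with shape at least one.

**Assumption 2.** There are finitely many paths $\pi$. Each has a *cell*
$$
D_\pi(\theta)=\{x: g_i(x,\theta)>0,\ i\in I_\pi\}\subseteq\Omega,\qquad g_i(x,\theta)=a_i\cdot x+b_i\theta+e_i,
$$
where $I_\pi$ is finite. For all but finitely many $\theta$, the cells are disjoint and cover $\Omega$ up to a null set. On $D_\pi(\theta)$ we have $\psi=\varphi_\pi$, where the *payoff* $\varphi_\pi$ is a bounded $C^1$ function with bounded derivatives.

We call the $g_i$ *guards* and normalize them so that $|a_i|=1$ or $a_i=0$. Discrete random choices, such as Markov regime switches, are included by comparing uniform inputs with constants. We write $B$, $L$ and $L_0$ for bounds on $|\varphi_\pi|$, $|\nabla_x\varphi_\pi|$ and $|\partial_\theta\varphi_\pi|$ over the cells. The performance is *path-determined* if every $\varphi_\pi$ is constant.

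Call $\theta$ *regular* if the set of nonempty cells is constant near $\theta$, and no two distinct guards of one path with $a_i\ne0$ coincide at $\theta$ as functions of $x$. Each cell is nonempty on an interval of parameters, so all but finitely many values are regular. We fix a regular $\theta$ and ignore empty cells and guards with $a_i=0$. We drop the subscript $\pi$ when discussing one cell.

Let $\Gamma_i=\overline D\cap\{g_i=0\}$, and let $\sigma$ be surface measure. For $v\in\mathbb R^n$ define the finite signed measure
$$
\nu_v=(v\cdot\nabla f)\,\mathbf 1_D\,dx+\sum_i (b_i+a_i\cdot v)\,f\,\sigma|_{\Gamma_i}.
$$
It is the rate of change of $f\mathbf 1_D$ seen by an observer moving with velocity $v$.

**Lemma 1.** *For every $v\in\mathbb R^n$,*
$$
\frac d{d\theta}\int_{D(\theta)}\varphi f\,dx=\int_D(\partial_\theta\varphi+v\cdot\nabla\varphi)f\,dx+\int\varphi\,d\nu_v. \tag{1}
$$

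*Proof.* For $v=0$ this is the Leibniz integral rule. Facet $i$ moves outward at speed $b_i$, distinct facets meet in $\sigma$-null sets, and the continuity and tails of $f$ allow dominated convergence. For general $v$, add the divergence identity $\int_D v\cdot\nabla(\varphi f)\,dx+\sum_i(a_i\cdot v)\int_{\Gamma_i}\varphi f\,d\sigma=0$. □

Let $\bar x_\pi(\theta)$ and $\Sigma_\pi(\theta)$ be the mean and covariance of $X$ given the path. Put
$$
s_\pi=\frac{P_\pi'}{P_\pi},\qquad v_\pi^*=\bar x_\pi',\qquad \mathcal K=\sum_\pi P_\pi|v^*_\pi|^2,\qquad Z_\pi=\frac1{P_\pi}\frac d{d\theta}\int_{D_\pi(\theta)}\varphi_\pi f\,dx .
$$
Let $Z$ denote $Z_\pi$ at the realized path. Then $\mathbb EZ$ is the derivative we seek.

**Definition 1.** A *single-run estimator* is computed from $X$, $\theta$, the realized path $\pi$, the payoff function $\varphi_\pi$ of that path, and independent random numbers. It may use $f$ and the guards, but not the payoffs of other paths.

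The lower bound below holds even if the guards of all paths are known. Our estimators use only those of the realized path.

**Theorem 1.** *For each $\pi$ let $\mathcal F_\pi=-\mathcal F_\pi$ be a class of payoffs. Suppose that a single-run estimator $W_\varphi$ is unbiased for every $\varphi\in\prod_\pi\mathcal F_\pi$. Then*
$$
\operatorname{Var}W_\varphi+\operatorname{Var}W_{-\varphi}\ge2\operatorname{Var}Z
$$
*for every such $\varphi$, and likewise for second moments. In particular, the least worst-case variance over path-determined performances in $[-1,1]$ is $\mathcal I$.*

*Proof.* The difference $\beta_\pi=\mathbb E(W_\varphi\mid\pi)-Z_\pi$ depends on $\varphi$ only through $\varphi_\pi$. Unbiasedness says that $\sum_\pi P_\pi\beta_\pi=0$. Changing one payoff at a time shows that $\beta_\pi$ does not depend on $\varphi$ at all. The conditional means of $W_{\pm\varphi}$ are therefore $\beta\pm Z$, and
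$$
\operatorname{Var}(\beta+Z)+\operatorname{Var}(\beta-Z)\ge2\operatorname{Var}Z .
$$
The same holds for second moments. For path-determined performances, $Z_\pi=\varphi_\pi s_\pi$. So $Z$ is itself a single-run estimator with variance at most $\mathcal I$, and equality holds when all $\varphi_\pi=1$. □

Every path-determined performance with values $\pm1$ has $\mathbb EZ^2=\mathcal I$. The quantity $\mathcal K$ is a similar lower bound for smooth payoffs. If $\Omega$ is bounded and $u_\pi$ is a unit vector along $v_\pi^*$, the payoffs $u_\pi\cdot(x-\bar x_\pi)$, with $u_\pi$ and $\bar x_\pi$ frozen at $\theta$, have $L=1$ and $\mathbb EZ^2=\mathcal K$.

**Example 1.** Let $X$ be uniform on $(0,1)$, and test $X<\theta$ and $X<\theta+\epsilon$. Then $\mathcal I=1/\theta+1/(1-\theta-\epsilon)$, which stays bounded as $\epsilon\to0$. The middle cell has two unit boundary fluxes that cancel. Estimating each from the adjacent half of that cell gives weights $\pm2/\epsilon$ and a second moment of $4/\epsilon$. A nearly optimal estimator must detect the cancellation. Here it suffices to take $v=1$, for which $\nu_v=0$. □

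**Example 2.** Let the path record the first $k$ binary digits of the same $X$, and whether $X<\theta$. If $\theta$ lies in the dyadic interval $(a,a+2^{-k})$, then
$$
\mathcal I=\frac1{\theta-a}+\frac1{a+2^{-k}-\theta}\ge2^{k+2}.
$$
So no single-run method has polynomial variance on all models. A general guarantee has to be relative to the model's own lower bound. □

## 3. The Radial Leibniz Estimator

The estimator is built in three steps on the realized cell $D$.

**Step 1: Choose a center and a velocity.** Take $c\in D$ and $v\in\mathbb R^n$. They may depend on the path and on auxiliary random numbers, but not otherwise on $X$.

**Step 2: Follow one ray.** Let $\omega=(X-c)/|X-c|$. The ray $c+t\omega$ leaves $D$ at
$$
R=\min\{g_i(c,\theta)/|a_i\cdot\omega| : a_i\cdot\omega<0\}.
$$
If $R<\infty$, let $i$ be the minimizing index, which is almost surely unique. The mass of the ray is
$$
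M(\omega)=\int_0^Rt^{n-1}f(c+t\omega)\,dt .
$$

**Step 3: Integrate $\nu_v$ along the ray.** Define
$$
Q_v\varphi(\omega)=\frac1{M(\omega)}\left[\int_0^Rt^{n-1}(\varphi\,v\cdot\nabla f)(c+t\omega)\,dt+\frac{b_i+a_i\cdot v}{g_i(c,\theta)}\,R^n(\varphi f)(c+R\omega)\right], \tag{2}
$$
omitting the last term if $R=\infty$. The **radial Leibniz estimator** is
$$
W=\partial_\theta\varphi(X,\theta)+v\cdot\nabla\varphi(X,\theta)+Q_v\varphi(\omega). \tag{3}
$$

Given the path, $\omega$ has density $M/P$ on the unit sphere. On facet $i$ we have $d\sigma=R^n\,d\omega/g_i(c,\theta)$. Polar coordinates therefore give $\mathbb E(Q_v\varphi\mid\pi)=P^{-1}\int\varphi\,d\nu_v$. By Lemma 1,
$$
\mathbb E(W\mid\pi,c,v)=Z_\pi , \tag{4}
$$
so $W$ is unbiased for every choice of $c$ and $v$. For uniform inputs and a constant payoff, it is simply $n\varphi\,(b_i+a_i\cdot v)/g_i(c,\theta)$.

The function $Q_v\varphi$ is the density of $\varphi\nu_v$ with respect to $f\mathbf 1_D\,dx$ on the $\sigma$-field of cones with apex $c$. Hence the estimator is unaffected by linear changes of coordinates.

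Let $T_v(\omega)$ be (2) with $\varphi=1$ and with $v\cdot\nabla f$ and $b_i+a_i\cdot v$ replaced by their absolute values. Then $|Q_v\varphi|\le BT_v$.

**Lemma 2.** *Suppose that $c\pm u\in D$ and $f(c\pm u)\ge e^{-A}\sup_Df$. Then for almost every $\omega$ and every $v$,*
$$
|T_{v+u}-T_v|\le n+A,\qquad |Q_{v+u}1-Q_v1|\le n+A,\qquad T_0\le(n+A)\max_i\frac{|b_i|}{g_i(c,\theta)} .
$$

*Proof.* Concavity of $\log f$ gives $|u\cdot\nabla f(x)|\le Af(x)-(x-c)\cdot\nabla f(x)$ for almost every $x\in D$. Also $|a_i\cdot u|\le g_i(c,\theta)$. Integration by parts along the ray gives
$$
\int_0^Rt^{n-1}(Af-t\,\partial_tf)\,dt+R^nf(c+R\omega)=(n+A)M(\omega).
$$
Both terms on the left are nonnegative, and all three bounds follow. □

The natural choice is to place the center at the conditional mean and let it move with that mean.

**Theorem 2.** *Under Assumptions 1 and 2, take $c=\bar x_\pi$ and $v=v^*_\pi$. At every regular $\theta$, the estimator (3) is unbiased and*
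$$
(\mathbb EW^2)^{1/2}\le Cn\sqrt{\log(2n)}\;B\sqrt{\mathcal I}+L\sqrt{\mathcal K}+L_0 .
$$
*For path-determined performances in $[-1,1]$, its variance is thus at most $Cn^2\log(2n)\,\mathcal I$.*

Some dependence on $n$ is necessary for this estimator. For uniform inputs on the cube, the single test $X_1<\theta$ and payoffs $\pm1$, the ray exits through a facet normal to the first axis with probability $1/n$. Formula (3) then gives $\mathbb EW^2=n\mathcal I$.

## 4. Bounding the Variance by the Curvature of Path Probabilities

Each $P_\pi$ is log-concave in $\theta$, because it is a marginal of a log-concave function of $(x,\theta)$ (Prékopa 1973). It is differentiable near a regular point, so $s_\pi$ is continuous and nonincreasing there. Define
$$
\delta_\pi=\liminf_{t\downarrow0}\frac{s_\pi(\theta)-s_\pi(\theta+t)}t\ \ge0 .
$$
This equals $-(\log P_\pi)''$ wherever that derivative exists.

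**Lemma 3.** *$\sum_\pi P_\pi\delta_\pi\le\mathcal I$.*

*Proof.* Since $\sum_\pi P_\pi s_\pi=0$ near $\theta$,
$$
\sum_\pi P_\pi(\theta)\,\frac{s_\pi(\theta)-s_\pi(\theta+t)}t=\sum_\pi\frac{P_\pi(\theta+t)-P_\pi(\theta)}t\,s_\pi(\theta+t).
$$
The right side tends to $\mathcal I$. □

We use three known facts about a log-concave density $e^{-\Phi}$ on $\mathbb R^n$ with mean zero and identity covariance.

- **(F1)** $\Phi(x)\le\inf\Phi+Cn$ for $|x|\le1/9$ (Lovász and Vempala 2007, Theorem 5.14).
- **(F2)** $\Phi(x)\ge\inf\Phi+\alpha|x|-Cn$ for all $x$, with an absolute constant $\alpha>0$ (Klartag 2007).
- **(F3)** $\operatorname{Var}g\le C\log(2n)\,\mathbb E|\nabla g|^2$ for smooth $g$ (Klartag 2023).

The following inequality for a single cell is the core of the paper.

**Proposition 1.** *Let $0<\rho\le1$ and $A\ge n$. Suppose that the ellipsoid $\{c+\rho\Sigma^{1/2}z:|z|\le1\}$ lies in $D$, and that $f\ge e^{-A}\sup_Df$ on it. Then*
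$$
\mathbb E(T_{v^*}^2\mid\pi)^{1/2}\le|s|+\kappa\sqrt\delta,\qquad \kappa=C\rho^{-1}A\sqrt{\log(2n)} .
$$

*Proof.* Let $\xi>0$ be continuous on $\mathbb R^n\setminus\{0\}$ and constant along rays from the origin. Let $\phi\in C^1_c(\mathbb R^n\setminus\{0\})$ satisfy $|\phi|\le\xi$. Write $\mathbb E_t$ for expectation conditional on the cell at parameter $t$, and put
$$
c(t)=c+\bar x(t)-\bar x(\theta),\qquad m(t)=\mathbb E_t\,\phi(X-c(t)).
$$
We will prove that
$$
|m'(\theta)|\le\kappa\sqrt\delta\;\big(\mathbb E_\theta\,\xi(X-c)^2\big)^{1/2}. \tag{5}
$$

This suffices. Lemma 1 gives $m'(\theta)=P^{-1}\int\phi(x-c)\,d\nu_{v^*}-s\,m(\theta)$. The supremum over $\phi$ of the first term is
$$
P^{-1}\int\xi(x-c)\,d|\nu_{v^*}|=\mathbb E_\theta(\xi T_{v^*}).
$$
Thus $\mathbb E_\theta(\xi T_{v^*})\le(|s|+\kappa\sqrt\delta)(\mathbb E_\theta\xi^2)^{1/2}$ for all such $\xi$. The function $T_{v^*}$ is bounded by Lemma 2, so the proposition follows by $L^2$ duality.

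**Step 1: Smooth the cell.** Let $F(x,t)=f(x)\mathbf 1\{x\in D(t),\,|t-\theta|<1\}$. Let $F_k=e^{-\Phi_k}$ be its convolution with the normal density of covariance $I/k$ on $\mathbb R^{n+1}$. Then $\Phi_k$ is smooth, $0\preceq\nabla^2\Phi_k\preceq kI$, and the $F_k$ have a common exponentially decaying bound in $x$. These properties justify the differentiations and integrations by parts below.

For $t$ near $\theta$ and $t_k\to t$, we have $F_k(\cdot,t_k)\to F(\cdot,t)$ almost everywhere, and uniformly on compact subsets of $D(t)$. So the masses, means and covariances converge uniformly near $\theta$. The scores $s_k$ converge to $s$, since they are derivatives of concave functions converging to a differentiable one.

Define $c_k(t)=c+\bar x_k(t)-\bar x(\theta)$, and define $m_k$ from $F_k$ and $c_k$. For large $k$ and $t$ close to $\theta$, the ellipsoid with center $c_k(t)$ and shape $\frac\rho2\Sigma_k(t)^{1/2}$ lies inside the given one. On it,
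$$
\Phi_k(\cdot,t)\le\Phi_k(\bar x_k(t),t)+A+1\le\min_x\Phi_k(x,t)+CA, \tag{6}
$$
where the second inequality uses (F1).

In Steps 2–4 we fix such $k$ and $t$ and omit them from the notation. We choose affine coordinates in which $X$ has mean zero and identity covariance, and write $y=x-c_k(t)$. Gradients are taken in $x$.

**Step 2: Find a velocity field with small derivative.** Put $h=\Phi_t-\mathbb E\Phi_t$ and $\Delta_0=-s_k'(t)$. Differentiation gives
$$
\Delta_0=\mathbb E\Phi_{tt}-\mathbb Eh^2,\qquad v:=\bar x_k'(t)=-\mathbb E(Xh),\qquad m_k'(t)=-\mathbb E\big[\phi\,(h+v\cdot\nabla\Phi)\big].
$$

For $u\in C_c^\infty(\mathbb R^n)$, let $\mathcal Au=\Delta u-\nabla\Phi\cdot\nabla u$. Integration by parts gives
$$
\mathbb E(h\,\mathcal Au)=-\mathbb E(\nabla\Phi_t\cdot\nabla u),\qquad \mathbb E(\mathcal Au)^2=\mathbb E\|\nabla^2u\|^2+\mathbb E(\nabla u^{T}\Phi_{xx}\nabla u),
$$
where $\|\cdot\|$ is the Frobenius norm. Hence
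$$
\Delta_0+\mathbb E(h-\mathcal Au)^2=\mathbb E\|\nabla^2u\|^2+\mathbb E\big(\Phi_{tt}+2\nabla\Phi_t\cdot\nabla u+\nabla u^T\Phi_{xx}\nabla u\big).
$$
The last expectation is nonnegative, by joint convexity of $\Phi$.

The functions $\mathcal Au$ are dense among square-integrable functions of mean zero (Cordero-Erausquin et al. 2004). Choose a sequence of $u$ with $\mathcal Au\to h$ in $L^2$. Along it,
$$
\limsup\mathbb E\|\nabla^2u\|^2\le\Delta_0,\qquad \mathbb E\nabla u=-\mathbb E(X\mathcal Au)\to v .
$$
With $Y=\nabla u-\mathbb E\nabla u$, it follows that
$$
m_k'(t)=-\lim\mathbb E\big[\phi\,(\Delta u-Y\cdot\nabla\Phi)\big]. \tag{7}
$$
By (F3), $\mathbb E|Y|^2\le C\log(2n)\,\mathbb E\|\nabla^2u\|^2$.

**Step 3: Control $\nabla\Phi$ along each ray.** The gradient $\nabla\Phi$ blows up near the facets as $k\to\infty$, so we cannot use its $L^2$ norm. Instead put $q=C_1A+y\cdot\nabla\Phi$. For a large enough absolute constant $C_1$,
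$$
q\ge\tfrac\rho2|\nabla\Phi|,\qquad q\ge\alpha|y|. \tag{8}
$$
For the first bound, apply (6) to the convexity inequality $\Phi(c_k+z)\ge\Phi(x)+(z-y)\cdot\nabla\Phi(x)$, and maximize over $|z|\le\rho/2$. For the second, use $y\cdot\nabla\Phi\ge\Phi(x)-\Phi(c_k)\ge\alpha|x|-CA$, which follows from (F2) and (6). The same two facts give $|c_k|\le CA$.

Let $\mathbb E_\omega$ denote conditional expectation given the direction of $y$. Integration by parts along a ray gives
$$
\mathbb E_\omega(gq)=\mathbb E_\omega\big[(C_1A+n)g+y\cdot\nabla g\big]. \tag{9}
$$
Put $\zeta=1+|y|/A$. Taking $g=1$ and using (8) gives $\mathbb E_\omega\zeta\le C$. Taking $g=\zeta$ then gives $\mathbb E_\omega(\zeta q)\le CA$. Since $\xi$ is constant along rays,
$$
\mathbb E(\xi^2\zeta q)\le CA\,\mathbb E\xi^2. \tag{10}
$$

Next take $g=|Y|^2/\zeta$ in (9). Since $y\cdot\nabla(1/\zeta)\le0$ and $|y|/\zeta\le A$,
$$
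\mathbb E\big(|Y|^2q/\zeta\big)\le CA\,\mathbb E|Y|^2+2A\,\mathbb E\big(|Y|\,\|\nabla^2u\|\big)\le CA\log(2n)\,\mathbb E\|\nabla^2u\|^2. \tag{11}
$$

**Step 4: Combine the bounds.** We have $|\Delta u|\le\sqrt n\,\|\nabla^2u\|$. By (8) and the Cauchy–Schwarz inequality,
$$
\mathbb E\big(\xi|Y||\nabla\Phi|\big)\le\frac2\rho\,\mathbb E(\xi^2\zeta q)^{1/2}\,\mathbb E\big(|Y|^2q/\zeta\big)^{1/2}.
$$
Substituting these bounds, (10) and (11) into (7) yields
$$
|m_k'(t)|\le\kappa\,\big(-s_k'(t)\big)^{1/2}(\mathbb E\xi^2)^{1/2}.
$$

**Step 5: Remove the smoothing.** Integrate over $[\theta,\theta+\tau]$, apply the Cauchy–Schwarz inequality, and let $k\to\infty$. For small $\tau>0$ we obtain
$$
|m(\theta+\tau)-m(\theta)|^2\le\kappa^2\big(s(\theta)-s(\theta+\tau)\big)\int_\theta^{\theta+\tau}\mathbb E_t\,\xi(X-c(t))^2\,dt .
$$
Divide by $\tau^2$ and let $\tau\downarrow0$ along a sequence attaining the lower limit that defines $\delta$. This proves (5). □

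*Proof of Theorem 2.* Unbiasedness is (4). By (F1), Proposition 1 applies to $c=\bar x_\pi$ with $\rho=1/10$ and $A=Cn$. Averaging over paths and using Lemma 3 gives
$$
\mathbb ET_{v^*}^2\le2\sum_\pi P_\pi s_\pi^2+Cn^2\log(2n)\sum_\pi P_\pi\delta_\pi\le Cn^2\log(2n)\,\mathcal I .
$$
Finally, $|W|\le L_0+L|v^*|+BT_{v^*}$. □

## 5. Attaining the Information Bound in Polynomial Time

Theorem 2 uses the exact conditional mean and its velocity. Proposition 1 allows a crude center, but the velocity may be needed to very high accuracy, as Example 1 shows. We now compute an adequate velocity and remove the dimensional factor. All computations take place in the realized cell, so no further run of the model is needed.

We count the following as unit operations: real arithmetic, generation of a uniform or normal variable, evaluation of $f$, $\varphi_\pi$ and their derivatives, and integration or sampling along a line. The size of the problem is measured as follows.

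**Assumption 3.** A number $\ell\ge n$ bounds the number of guards of each path, and $|b_i|\le e^\ell$. For each cell we are given a point $x_0$, depending only on the cell, such that the ball of radius $e^{-\ell}$ about $x_0$ lies in $D$, we have $f\ge f(x_0)/e$ on that ball, and
$$
f(x)\le f(x_0)\exp\big(\ell-e^{-\ell}|x-x_0|\big),\qquad x\in D .
$$

Thus cells may be exponentially thin and thresholds may move exponentially fast. For uniform, exponential or normal inputs with rational data, $\ell$ can be taken polynomial in the bit length. One maximizes $f$ over $\overline D$ by linear or convex quadratic programming, and moves slightly toward an interior point.

We use two known algorithms.

- **Rounding** (Grötschel et al. 1988, Section 4.6). Suppose that a convex body is given by an oracle, with known inner and outer balls. In time polynomial in $n$ and the logarithm of the ratio of their radii, one can find an ellipsoid in its interior whose dilation by $Cn^{3/2}$ contains it.
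- **Hit-and-run** (Lovász and Vempala 2006). This Markov chain leaves a given log-concave law invariant. Started from a law with relative density at most $H$, it is within total variation distance $\eta'$ of the target after a number of steps polynomial in $n$, the condition number of the target's covariance, and $\log(H/\eta')$.

Let $r^2$ be the largest eigenvalue of any $\Sigma_\pi$.

**Theorem 3.** *Let $n\ge2$, let Assumptions 1–3 hold, and let $\theta$ be regular. For any $\varepsilon,\eta\in(0,1)$ there is a single-run estimator $\overline W$, with cost polynomial in $\ell$, $1/\varepsilon$ and $\log(1/\eta)$, that is exactly unbiased for every payoff and satisfies*
$$
\operatorname{Var}\overline W\le\operatorname{Var}Z+\varepsilon\big[(B+rL)^2(\mathcal I+\eta)+L^2\mathcal K+L_0^2\big].
$$
*In particular, $\operatorname{Var}\overline W\le(1+\varepsilon)\mathcal I+\eta$ for every path-determined performance in $[-1,1]$.*

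*Proof.* Condition on the path, and let $\mu$ be the conditional law of $X$. We write "poly" for a quantity bounded by a fixed power of $\ell$.

**Step 1: Find a center.** Consider the convex body
$$
\mathcal C=\{x\in\overline D: f(x)\ge e^{-C_2n}f(x_0)\},
$$
where $C_2\ge1$ is at least the constant in (F1). By Assumption 3, it lies between balls about $x_0$ of radii $e^{-\ell}$ and $e^{C\ell}$. Rounding gives a point $c$ and linear coordinates in which $\mathcal C$ lies between the balls about $c$ of radii $1$ and $Cn^{3/2}$. We work in these coordinates, with norm $|\cdot|$, and write $|\cdot|_0$ for the original norm.

In coordinates where $\mu$ has identity covariance, (F1) and (F2) place $\mathcal C$ between balls about $\bar x$ of radii $1/9$ and $C\ell$. So in the working coordinates, the eigenvalues of $\Sigma^{1/2}$ lie between $1/(C\ell)$ and $Cn^{3/2}$. In particular, $|u|_0\le\mathrm{poly}\cdot r|u|$.

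Proposition 1 applies with $A=C\ell$ and $\rho=1/\mathrm{poly}$, and Lemma 2 applies to every $|u|\le1$. Therefore
$$
\mathbb E_\mu T_{v^*}^2\le\mathrm{poly}\cdot(s^2+\delta),\qquad T_v\le T_{v^*}+(n+A)|v-v^*|. \tag{12}
$$
We also need crude bounds. Since $v^*=P^{-1}\sum_ib_i\int_{\Gamma_i}(x-\bar x)f\,d\sigma$, Assumption 3 gives $|v^*|\le e^{\mathrm{poly}}$. The rounding ellipsoid has original semiaxes at least $e^{-\mathrm{poly}}$, so Lemma 2 gives $T_{v^*}\le e^{\mathrm{poly}}$.

**Step 2: Learn the velocity.** The function $Q_v1$ is affine in $v$, so we can write
$$
Q_v1(\omega)=w(\omega)+(v-v^*)\cdot G(\omega),\qquad w=Q_{v^*}1 .
$$
Here $|w|\le T_{v^*}$ and $|G|\le n+A$. Both $Q_v1$ and $G$ are computable from (2).

We claim that $\mathbb E_\mu GG^T\succeq\lambda I$ with $\lambda=1/\mathrm{poly}$. Let $u$ be a unit vector. Apply the divergence identity in Lemma 1 to the function $u\cdot(x-c)/|x-c|$, which is bounded and has a locally integrable gradient because $n\ge2$. This gives
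$$
\mathbb E_\mu\big[(u\cdot G)(u\cdot\omega)\big]=-\mathbb E_\mu\frac{1-(u\cdot\omega)^2}{|X-c|}.
$$
Take a unit vector $u'\perp u$. A one-dimensional log-concave density is at most the reciprocal of its standard deviation (Lovász and Vempala 2007). So with probability at least $1/2$, both $|u'\cdot(X-c)|\ge1/\mathrm{poly}$ and $|X-c|\le\mathrm{poly}$. The right side therefore has absolute value at least $1/\mathrm{poly}$, and the Cauchy–Schwarz inequality proves the claim.

We now use a randomized Kaczmarz iteration (compare Needell et al. 2016). Put $\gamma=(n+A)^{-2}$, $v_0=0$, and
$$
v_{j+1}=v_j-\gamma\,G(\omega_j)\,Q_{v_j}1(\omega_j).
$$
Let $d_j=v_j-v^*$. Expanding the square and using $\gamma|G|^2\le1$ gives
$$
|d_{j+1}|^2\le|d_j|^2-\gamma\,(G(\omega_j)\cdot d_j)^2+\gamma\,w(\omega_j)^2. \tag{13}
$$
If the $\omega_j$ were the directions of independent samples from $\mu$, we would have
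$$
\mathbb E|d_k|^2\le(1-\gamma\lambda)^k|v^*|^2+\lambda^{-1}\mathbb E_\mu T_{v^*}^2 .
$$

We draw the samples by independent hit-and-run chains, started uniformly in the ball of Assumption 3 and run to accuracy $\eta'$. The starting law has relative density at most $e^{\mathrm{poly}}$. By (13), $|d_k|^2\le(k+1)e^{\mathrm{poly}}$ almost surely. So inexact sampling adds at most $k(k+1)e^{\mathrm{poly}}\eta'$ to the expectation. With $k$ and $\log(1/\eta')$ polynomial in $\ell$ and $\log(1/\eta)$, the velocity $v=v_k$ satisfies
$$
\mathbb E|v-v^*|^2\le\mathrm{poly}\cdot(s^2+\delta)+\eta. \tag{14}
$$
Given the path, $v$ is independent of $X$.

**Step 3: Average within the cell.** Let $W(x)$ be (3) evaluated at $x$ with this $c$ and $v$. By (12) and (14),
$$
\mathbb E(W^2\mid\pi)\le4L_0^2+4L^2|v^*|_0^2+\mathrm{poly}\cdot(B+rL)^2(s^2+\delta+\eta). \tag{15}
$$
Also $|W-Z_\pi|\le H$ almost surely, where $H=2L_0+(B+rL)(k+1)e^{\mathrm{poly}}$.

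Run hit-and-run *from the observed input* $X^{(1)}=X$, and record a point $X^{(j)}$ every $t$ steps. Put
$$
\overline W=\frac1J\sum_{j=1}^JW(X^{(j)}).
$$
The chain starts in stationarity, so every $X^{(j)}$ has exactly the law $\mu$. By (4), $\mathbb E(\overline W\mid\pi,v)=Z_\pi$, whatever the values of $t$ and $J$.

The probability law $(1+(W-Z_\pi)/H)\mu$ has relative density at most $2$. Choose $t$ so that the chain mixes from every such law to accuracy $\eta''$. Then distinct terms of the average have conditional covariance at most $2H^2\eta''$, and
$$
\operatorname{Var}(\overline W\mid\pi)\le J^{-1}\mathbb E(W^2\mid\pi)+2H^2\eta''.
$$
Take $J=\mathrm{poly}/\varepsilon$ and $\eta''=\varepsilon\eta\,(k+1)^{-2}e^{-\mathrm{poly}}$. Average over paths using (15) and $\sum_\pi P_\pi(s_\pi^2+\delta_\pi)\le2\mathcal I$. The identity $\operatorname{Var}\overline W=\operatorname{Var}Z+\mathbb E\operatorname{Var}(\overline W\mid\pi)$ completes the proof. □

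## 6. Scope of the Bound and Comparisons with Other Estimators

### 6.1. When the Information Is Polynomial

Example 2 draws on exponentially many thresholds in total. Many models use far fewer, even though they have exponentially many paths.

**Proposition 2.** *Under Assumptions 1 and 2, suppose that all guards belong, up to sign, to one list $g_1,\dots,g_m$. Put*
$$
\Lambda=\sum_{i:\,a_i\ne0}|b_i|\int_{a_i^\perp}\sup_tf(y+ta_i)\,dy .
$$
*For every $\tau\in(0,1)$, and all $\theta$ outside a set of Lebesgue measure at most $\tau$,*
$$
\mathcal I(\theta)\le1+\frac{16\,m\Lambda}{\tau}\log\frac{2^{m+3}}\tau .
$$

*Proof.* We may assume that no two functions in the list are proportional. Parametrize the hyperplane $\{g_i=0\}$ by $y-(b_i\theta+e_i)a_i$, with $y\in a_i^\perp$.

For almost every $y$, each other guard is a nonzero affine function of $\theta$ at this moving point. So at most $m$ strict sign patterns occur. Each pattern determines at most one path on each side of the hyperplane. Hence, over all $\theta$, the point lies in the relative interior of facet $i$ of at most $2m$ cells. Lemma 1 with $v=0$ now gives
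$$
\sum_\pi\sup_\theta|P'_\pi(\theta)|\le2m\Lambda ,
$$
where the suprema are over regular values.

Split $\mathcal I=\mathcal I_1+\mathcal I_2$ according to whether $P_\pi>p$ or $P_\pi\le p$. There are at most $2^m$ paths with nonempty cells, and each $P_\pi$ is unimodal and at most one. Therefore
$$
\int\mathcal I_1\,d\theta\le4m\Lambda\log\frac1p,\qquad \int\sqrt{\mathcal I_2}\,d\theta\le\sum_\pi\int_{\{0<P_\pi\le p\}}\frac{|P'_\pi|}{\sqrt{P_\pi}}\,d\theta\le2^{m+2}\sqrt p .
$$
Take $\sqrt p=\tau\,2^{-m-3}$ and apply Markov's inequality to both integrals. □

For standard normal inputs, each integral in $\Lambda$ equals $(2\pi)^{-1/2}$. In general it is half the total variation of $f$ in direction $a_i$. For independent inputs with densities bounded by $\bar f$, it is therefore at most $\sqrt n\,\bar f$.

**Example 3.** Consider an $(s,S)$ inventory system with backlogging and zero lead time, started at $S$ and run for $n$ periods. Every test for reordering or for a stockout compares a sum of consecutive demands with $S-s$ or with $S$. So $m=O(n^2)$ for independent log-concave demands. Take $\theta$ to be either policy parameter. Theorem 3 and Proposition 2 give polynomial variance, for most $\theta$, for every $[-1,1]$-valued function of the history of orders and stockouts. □

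### 6.2. Tilting Thresholds

Assumption 2 lets the parameter translate the thresholds but not tilt them. This restriction cannot simply be dropped.

**Proposition 3.** *Allow the vectors $a_i$ to depend affinely on $\theta$. Suppose that, for uniform inputs, rational data of size $\ell$ and payoffs in $\{0,1\}$, some unbiased estimator has variance at most $\ell^{O(1)}\mathcal I+\eta$ and cost polynomial in $\ell$ and $\log(1/\eta)$. Then the volume of $\{x\in[0,1]^n:a\cdot x\le k\}$, for positive integers $a_j$ and $k$, can be computed exactly in randomized polynomial time in the same model of computation.*

Computing this volume is #P-hard (Dyer and Frieze 1988).

*Proof.* Let $\bar a=\sum_ja_j$ and $H\ge2\bar a$, and add uniform inputs $Y_1,Y_2$. First test $a\cdot X<k+HY_1$. If this holds, test $Y_2<\frac12+\theta(Y_1-\lambda)$. The payoff is one if both tests hold and zero otherwise.

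Let $V\ge1/2$ be the probability of the first test, and let $\bar y$ be the mean of $Y_1$ given that it holds. At $\theta=0$ the derivative is $d=V(\bar y-\lambda)$, and $\mathcal I=4d^2/V\le8d^2$. So polynomially many replications find the sign of $d$ with high probability whenever $|d|\ge\sqrt\eta$. Bisection in $\lambda$ then finds $\bar y$ to exponential accuracy.

Let $u(k)=\mathbb E(a\cdot X-k)_+$. The first test fails with probability $u(k)/H$, and only when $Y_1\le\bar a/H$. Hence
$$
2H\big(\bar y-\tfrac12\big)=u(k)+O(\bar a^2/H).
$$
Taking $H$ exponentially large gives $u(k)$ to exponential accuracy, for rational as well as integer $k$. The function $-u'(k)=\mathbb P(a\cdot X>k)$ is 1-Lipschitz, so a difference quotient gives it to exponential accuracy too. For integer $k$ it is a multiple of $1/(n!\prod_ja_j)$, and rounding recovers it exactly. □

### 6.3. Connections with Existing Methods

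Suppose that the Leibniz divergence estimator of Ren et al. (2025) is applied cell by cell. For every admissible parametrization, its conditional mean given the path is $Z_\pi$, so its variance is at least $\operatorname{Var}Z$. The same holds for push-out LR and for generalized LR without a surface term, whenever they are unbiased for all payoffs. Up to its stated error, Theorem 3 therefore matches the best of all these choices without searching among them.

Methods that evaluate the performance on other paths fall outside Definition 1, even when they reuse the same random numbers. They include many smoothed perturbation analysis estimators and the boundary terms of generalized LR. Such methods can have variance below $\mathcal I$. In Example 2, two evaluations just below and just above $\theta$ give the derivative of a path-determined performance exactly. Thus $\mathcal I$ also shows when extra runs are necessary for low variance.

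## 7. Conclusions

For simulations with affine branching and log-concave inputs, the Fisher information of the path is the optimal worst-case variance of single-run estimation for path-determined performances in $[-1,1]$. One ray from a moving center comes within a factor $O(n^2\log n)$ of it. Polynomial-time computation inside the observed cell reduces the factor to $1+\varepsilon$, up to an exponentially small term, without introducing bias.

These guarantees are relative to the size of the payoff, and do not promise small relative error when the derivative is close to zero. They do not cover nonlinear guards, such as those for the price parameter in the inventory example of Ren et al. (2025). We have not optimized the polynomial in Theorem 3 or tested the estimators numerically. Open questions include closing the gap between $n$ and $n^2\log n$ for the one-ray estimator, and using the sparsity of discrete-event guards to find the center and velocity in nearly linear time.

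## References

Ball K, Barthe F, Naor A (2003) Entropy jumps in the presence of a spectral gap. *Duke Math. J.* 119.

Bangaru SP, Li TM, Durand F (2020) Unbiased warped-area sampling for differentiable rendering. *ACM Trans. Graphics* 39(6).

Cordero-Erausquin D (2005) On Berndtsson's generalization of Prékopa's theorem. *Math. Z.* 249.

Cordero-Erausquin D, Fradelizi M, Maurey B (2004) The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.* 214.

Dyer ME, Frieze AM (1988) On the complexity of computing the volume of a polyhedron. *SIAM J. Comput.* 17.

Figalli A, Maggi F, Pratelli A (2009) A refined Brunn–Minkowski inequality for convex sets. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 26.

Fournié E, Lasry JM, Lebuchoux J, Lions PL (2001) Applications of Malliavin calculus to Monte-Carlo methods in finance. II. *Finance Stoch.* 5.

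Fu MC, Hu JQ (1997) *Conditional Monte Carlo: Gradient Estimation and Optimization Applications* (Kluwer).

Glasserman P (1991) *Gradient Estimation via Perturbation Analysis* (Kluwer).

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization* (Springer).

Klartag B (2007) Power-law estimates for the central limit theorem for convex sets. *J. Funct. Anal.* 245.

Klartag B (2023) Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*.

Kolesnikov AV, Milman E (2022) Local $L^p$-Brunn–Minkowski inequalities for $p<1$. *Mem. Amer. Math. Soc.* 277.

Lakshtanov E (2026) Unbiased Monte Carlo Greeks for discontinuous payoffs. arXiv:2609.06137.

Lasserre JB (1983) An analytical expression and an algorithm for the volume of a convex polyhedron in $\mathbb R^n$. *J. Optim. Theory Appl.* 39.

L'Ecuyer P (1990) A unified view of the IPA, SF, and LR gradient estimation techniques. *Management Sci.* 36.

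Lee W, Yu H, Yang H (2018) Reparameterization gradient for non-differentiable models. *Adv. Neural Inform. Processing Systems* 31.

Lovász L, Vempala S (2006) Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *Proc. 47th IEEE Sympos. Foundations Comput. Sci.*

Lovász L, Vempala S (2007) The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Needell D, Srebro N, Ward R (2016) Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Math. Programming* 155.

Peng Y, Fu MC, Hu JQ, Heidergott B (2018) A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters. *Oper. Res.* 66.

Prékopa A (1973) On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Ren X, Fu MC, L'Ecuyer P (2025) Stochastic derivative estimation for discontinuous sample performances: A Leibniz integration perspective. arXiv preprint.

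Royset JO, Polak E (2007) Extensions of stochastic optimization results to problems with system failure probability functions. *J. Optim. Theory Appl.* 133.

Uryasev S (1994) Derivatives of probability functions and integrals over sets given by inequalities. *J. Comput. Appl. Math.* 56.

van Ackooij W, Henrion R (2014) Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions. *SIAM J. Optim.* 24.
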